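# Unbounded iterates in projection pursuit density approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huber (1981) asserted that projection pursuit density approximation converges uniformly and in $L_1$ if the target has a Gaussian component. He conjectured the same for every target with an absolutely integrable characteristic function. We show that uniform convergence fails in both statements, for the exact algorithm with its standard normal start, however ties are broken. In dimension $p\ge2$, a Baire-generic standardized Schwartz density has all its iterates, from the second on, outside every $L_q$ with $q>1$. For $p\ge4$, a generic standardized density with a given Gaussian component has unbounded iterates from step $p+1$ on. We then give a corrected convergence theorem. For every uniformly continuous target of finite relative entropy, one final smoothing of the iterates gives uniform and $L_1$ convergence. The $L_1$ convergence of the unsmoothed iterates is not decided here.

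## 1. Does projection pursuit converge uniformly?

Projection pursuit approximates a density $f$ on $\mathbb R^p$, $p\ge2$, by correcting one marginal at a time (Friedman and Stuetzle 1981; Friedman, Stuetzle and Schroeder 1984). Let $S$ be the unit sphere, and let $f_a$ be the density of $a\cdot X$ when $X$ has density $f$. Put

$$E(f,g)=\int f\log(f/g),\qquad E^*(f,g)=\sup_{a\in S}E(f_a,g_a).$$

We write $N_\sigma$ for the $N(0,\sigma^2I)$ density in any dimension, with $\varphi=N_1$ and $N_0$ the unit mass at zero. In the procedure of Huber (1981, Section 6), $f$ is *standardized* to have mean $0$ and covariance $I$, and

$$g^{(0)}=\varphi,\qquad g^{(j)}(x)=g^{(j-1)}(x)\,h_j(a_j\cdot x),\qquad h_j=f_{a_j}/g^{(j-1)}_{a_j},\tag{1.1}$$

with $0/0=0$. We call the directions *greedy* if each $a_j$ maximizes the gain $e_j=E(f_{a_j},g^{(j-1)}_{a_j})$. For arbitrary directions, the chain rule gives

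$$E(f,g^{(0)})=e_1+\dots+e_k+E(f,g^{(k)}).\tag{1.2}$$

Huber deduced that $E^*(f,g^{(k)})\to0$ along greedy directions when $E(f,g^{(0)})$ is finite, and hence that $g^{(k)}\to f$ weakly. His Proposition 7.5 states that the convergence is uniform and in $L_1$ if $f=\bar f*N_\sigma$. He conjectured that an integrable characteristic function would suffice. The convergence theory was taken up again in Huber (1985, Section 14), on which Touboul (2010) draws. For the regression analogue, Jones (1987) proved convergence in $L_2$. We know of no published counterexample to Proposition 7.5.

The proof of that proposition argues by induction that each iterate keeps the Gaussian component. But conditioning does not commute with convolution, and the induction step already fails for normal laws. Let $g$ be $N(0,\Sigma)$ with $\Sigma\ge\sigma^2I$, and replace its marginal by $N_\sigma$ in a direction $a$ that is not an eigenvector of $\Sigma$. The new covariance $\Sigma'$ satisfies $a\cdot\Sigma'a=\sigma^2$, and $\Sigma'a$ is parallel to $\Sigma a$. So $\Sigma'$ has an eigenvalue below $\sigma^2$.

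This alone would leave room for another proof. Sections 2 to 5 show that there is none, and Section 6 shows how to recover the conclusion.

## 2. Generic unboundedness

We use two spaces of standardized densities.

(a) $\mathcal S$ consists of those in the Schwartz class, with the Schwartz topology. Here we set $\sigma=0$.

(b) For $0<\sigma<1$ and $r\ge2$, $\mathcal G(\sigma,r)$ consists of those of the form $\nu*N_\sigma$, where the law $\nu$ has a finite $r$th moment. The metric is the Wasserstein distance of order $r$ between the laws $\nu$.

Both spaces are completely metrizable, and $\mathcal X$ will stand for either. A property is *generic* if it holds on a dense $G_\delta$ set.

**Theorem 2.1.**

*(a) Let $p\ge2$. For generic $f\in\mathcal S$, every greedy sequence satisfies*

$$g^{(k)}\notin L_q\quad\text{for all } k\ge2\text{ and }1<q\le\infty.$$

*(b) Let $p>r+1$. For generic $f\in\mathcal G(\sigma,r)$, every greedy sequence satisfies*

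$$g^{(k)}\notin L_q\quad\text{for all } k\ge p+1\text{ and }\frac{p-1}{p-1-r}<q\le\infty.$$

*In both cases, for generic $f$, the conclusion also holds for all tuples $(a_1,\dots,a_k)$, greedy or not, outside a closed null subset of $S^k$ that does not depend on $f$.*

Greedy sequences exist by Lemma 3.1 below. Every $f\in\mathcal X$ lies in all the spaces $L_q$, so the error $\|g^{(k)}-f\|_q$ is infinite in the stated ranges.

Part (a) disproves the conjecture in every dimension $p\ge2$. Part (b), with $r=2$, disproves Proposition 7.5 for $p\ge4$, and for $p\ge6$ it excludes even $L_2$ convergence. (Moving part of the Gaussian factor into $\nu$ makes $\bar f$ a density, as Huber requires.) The last assertion shows that a small random error in the directions does not help.

The mechanism behind (b) is the following. One step puts a faint ridge into the tail of the approximation. A later step, in another direction, compensates by digging a trench. At distance $D$ from the origin, the walls of the trench have width $1/D$, although $f$ is smooth on the scale $\sigma$. We arrange for $p-1$ walls to meet in a corner, and the last step pushes a mass of almost $D^{-r}$ into that corner.

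We build these peaks for directions in general position, and then show that greedy directions are generically in general position. The framework is the condensation of singularities of Banach and Steinhaus (1927), combined with parametric transversality in the manner of Thom (1954).

## 3. Continuity and regular densities

Write $A=(a_1,\dots,a_k)$, and let $R_k(f)\subset S^k$ be the set of greedy tuples.

**Lemma 3.1.** *The iterate $g^{(k)}\in L_1$ and the gains $e_j$ are continuous in $(f,A)\in\mathcal X\times S^k$. The set $R_k(f)$ is nonempty and compact, and the map $f\mapsto R_k(f)$ has a closed graph.*

*Proof.* A convergent sequence in $\mathcal X$ converges in $L_1$, is uniformly bounded, and has constant second moments. Hence $\int f\log f$, and with it $E(f,\varphi)$, is finite and continuous.

Next consider one update along a sequence for which $f$ and $g$ converge in $L_1$ and $a$ converges. Rotations act continuously on $L_1$, so we may take $a$ fixed. Along a subsequence, $g$, $g_a$ and $f_a$ converge almost everywhere. The updated densities then converge almost everywhere on the set where the limiting $g_a$ is positive. This set carries the limiting update, so Scheffé's lemma gives $L_1$ convergence.

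Every term on the right of (1.2) is therefore lower semicontinuous. Their sum is finite and continuous, so each term is continuous. The statements about $R_k$ follow from the compactness of $S$. ∎

Call $f\in\mathcal X$ *regular* if

$$f=(wN_{\sqrt{1-\sigma^2}}+\chi)*N_\sigma,\qquad 0<w<1,\quad\chi\in C_c^\infty,$$

and the function in parentheses is strictly positive. Then $f/\varphi-w$ is a Schwartz function, and $f/\varphi$ is bounded away from $0$ and $\infty$.

Regular densities are dense in $\mathcal X$. To see this, approximate $\nu$ (or $f$ itself, if $\sigma=0$) by a density in $C_c^\infty$, restore the first two moments by an affine map, and mix with a small multiple of $N_{\sqrt{1-\sigma^2}}$.

## 4. The formation of peaks

Fix $k$ in the range of Theorem 2.1. Put $\ell=1$ in case (a) and $\ell=p$ in case (b). Denote the last $\ell+1$ directions, in order, by $b_0,\dots,b_\ell$, and put $\gamma_{il}=b_i\cdot b_l$. The *product along a path* $l_0<\dots<l_s$ is $\gamma_{l_0l_1}\cdots\gamma_{l_{s-1}l_s}$. In case (a) let $\tau_1=\gamma_{01}$, and in case (b) let $\tau_i=\gamma_{0i}\gamma_{ip}$ for $0<i<p$.

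We say that $A$ is in *general position* if $0<|a_i\cdot a_j|<1$ for $i\ne j$ and, in case (b), the following also hold:

(i) $b_1,\dots,b_p$ are linearly independent;

(ii) each $\tau_i$ differs from the product along every path from $0$ to $p$ other than $0<i<p$.

Each requirement is the nonvanishing of a polynomial that is not identically zero on $S^k$. For (ii), take the $b_l$ in a plane, at small angles $\theta_l$. A path product is then $1-\frac12\sum(\theta_{l_j}-\theta_{l_{j-1}})^2+O(|\theta|^4)$, and different paths give different quadratic forms. Since $S^k$ is a connected analytic manifold, general position is expressed by $P_k(A)\neq0$ for one polynomial $P_k$, whose zero set is null.

**Lemma 4.1.** *Every tuple $A^\circ$ in general position has a compact neighborhood $U$ with the following property. For each regular $f^\circ$ there are $f\in\mathcal X$, depending on a parameter $D$, such that as $D\to\infty$,*

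$$f\to f^\circ\quad\text{and}\quad\inf_{A\in U}\|g^{(k)}\|_q\to\infty$$

*for every $q$ in the range of Theorem 2.1.*

*Proof.* From now on $\gamma_{il}$ and $\tau_i$ refer to $A^\circ$. Let $U=\{A:|a_j-a_j^\circ|\le\varepsilon^2\text{ for all }j\}$.

The constants $C$, $c$ and those in $O(\cdot)$ depend only on $A^\circ$ and $\sigma$, and $\varepsilon$ will be small in terms of these data alone. The constants in $\asymp$, $\lesssim$, $\gtrsim$ may also depend on $\varepsilon$ and $f^\circ$, but not on $D$, $A$, $x$ or $t$. We take $D$ large in terms of everything else.

*Construction.* Choose $u\perp a_k^\circ$ with $a_j^\circ\cdot u\ne0$ for $j<k$, and put

$$v=a_k^\circ+Ru,\qquad \zeta_j=\frac{a_j^\circ\cdot v}{a_j^\circ\cdot a_1^\circ},\qquad z_j=\zeta_ja_1^\circ\quad(j<k).$$

Fix $R$ so large that $|a_j^\circ\cdot v|\ge7$ and $|a_l^\circ\cdot z_j|\ge7$ for $j<k$, $l\le k$. Note that $a_k^\circ\cdot v=1$ and $a_j^\circ\cdot z_j=a_j^\circ\cdot v$. Thus $z_j$ will hide $v$ from step $j$. Define

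$$\rho(x)=m\varphi(x-Dv)+m\sum_{j<k}\varphi(x-Dz_j)+\varphi(x)\sum_i e^{\varepsilon D^2-\lambda|x-Dx_i|^2/2},\tag{4.1}$$

where $x_i=\tau_i'b_0^\circ$ and the parameters are as follows.

In case (a), $m=e^{-\sqrt D}$, $\lambda=e^{2D}$ and $\tau_1'=\tau_1$.

In case (b), $m=D^{-r}/\log D$ and $\lambda=\sigma^{-2}-1$. Let $G$ be the matrix with entries $\gamma_{il}-\gamma_{ip}\gamma_{lp}$, $0<i,l<p$, which is positive definite by (i). With $\mathbf 1=(1,\dots,1)$, put

$$\Lambda(\gamma)=\frac{\lambda\gamma^2}{1+\lambda(1-\gamma^2)},\qquad y_l^\circ=\gamma_{lp}+\varepsilon(G\mathbf 1)_l,\qquad \tau_l'=\gamma_{0l}\Big(y_l^\circ-\sqrt{2\varepsilon/\Lambda(\gamma_{0l})}\Big).$$

Then $\tau_l'=\tau_l+O(\sqrt\varepsilon)$.

Each term of the last sum in (4.1) is a multiple of a normal density with covariance $I/(1+\lambda)$, center $O(D)$ and total mass at most $e^{-cD^2}$. In case (a), therefore, $\rho\to0$ in the Schwartz topology. In case (b), $\rho$ is the convolution of $N_\sigma$ with a positive measure whose mass and $r$th moment tend to zero.

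Set $f=f^\circ+\rho+\chi_D*N_\sigma$, where $\chi_D$ cancels the moments of $\rho$ of order at most two. We can take $\chi_D\to0$ in a fixed finite-dimensional subspace of $C_c^\infty$. Then $f\in\mathcal X$, $f\to f^\circ$, and $f\asymp\varphi+\rho$.

The marginal of the $i$th term of the last sum in (4.1), in direction $a$, is

$$\varphi(t)(1+\lambda)^{-(p-1)/2}\exp\Big(\varepsilon D^2-\frac\lambda2(t-Da\cdot x_i)^2-\frac{\lambda D^2|x_i-(a\cdot x_i)a|^2}{2(1+\lambda)}\Big).$$

This is at most $\varphi(t)$ if $a=a_j\ne b_0$. For $a=b_0$ it equals $\varphi(t)\beta_i(t)$, where

$$\beta_i(t)=e^{\varepsilon_iD^2-\lambda(t-D\mu_i)^2/2},\qquad\varepsilon_i=\varepsilon+O(\varepsilon^4),\quad\mu_i=\tau_i'+O(\varepsilon^2).$$

Consequently, for $j<k$ and $|t|\le2D$,

$$f_{a_j}(t)\asymp\varphi(t)\ \text{ if }a_j\ne b_0,\qquad f_{b_0}(t)\asymp\varphi(t)\Big(1+\sum_i\beta_i(t)\Big).\tag{4.2}$$

*A global bound.* Let $B(x)=\varphi(x)+m\sum_{j<k}\varphi(x-D\zeta_ja_1)$. We claim that

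$$|\log(g^{(j)}/B)|\le C\varepsilon D(D+|x|),\qquad1\le j<k.\tag{4.3}$$

Let $a=a_j$ with $j<k$. The center of each term of weight $m$ in $\rho_a$ is within $O(\varepsilon^2D)$ of the center of such a term in $B_a$, and conversely. The last sum in (4.1) is $O(e^{\varepsilon D^2}\varphi)$. Hence

$$|\log(f_a/B_a)|\le C\varepsilon D(D+|t|).$$

Since $B/\varphi$ is a function of $a_1\cdot x$, we have $g^{(1)}=Bf_{a_1}/B_{a_1}$. This gives (4.3) for $j=1$.

Suppose now that $|\log(g/B)|\le\eta D(D+|x|)$ with $\varepsilon\le\eta\le1$. Given $a\cdot x=t$, the conditional law under $B$ is a mixture of standard normal laws on the hyperplane, with centers of norm at most $|t|+CD$. Jensen's inequality and the bound $\eta D|z|\le|z|^2/4+\eta^2D^2$ yield

$$|\log(g_a/B_a)|\le C\eta D(D+|t|).$$

So (4.3) follows by induction.

*Localization.* Fix $0<\varrho\le1$. If $\varepsilon$ is small in terms of $\varrho$, then for $a=a_j$, $j\le k$, and $|t|\le2D$,

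$$\int_{a\cdot x=t,\ |x-ta|>\varrho D}B(x)\,e^{C\varepsilon D(D+|x|)}\le\varphi(t)e^{-\varrho^2D^2/8}.\tag{4.4}$$

Indeed, by the normal tail bound, the first term of $B$ contributes $O(\varphi(t)e^{-\varrho^2D^2/4+C\varepsilon D^2})$. The other centers project to distance at least $6D$ from zero, so these terms contribute $O(\varphi(t)e^{-6D^2+C\varepsilon D^2})$. The bound (4.4) applies to $g^{(j-1)}$, and also to the functions $\varphi(x)(1+\beta_i(b_0\cdot x))$.

*Where the multipliers are bounded.* Attach the empty set to each step before $b_0$. To the step $b_l$, $l<\ell$, attach the finite set $T_l$ defined by

$$T_0=\{\tau_i\}_i,\qquad T_l=\bigcup_{i<l}T_i/\gamma_{il}.$$

We claim that for each $\varrho>0$, if $\varepsilon$ is small enough, then for $j<k$,

$$h_j(t)\asymp1\ \text{ if }|t|\le2D\text{ and }t/D\text{ is at distance}\ge\varrho\text{ from the set attached to step }j.\tag{4.5}$$

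We use induction on $j$. Take such a $t$, and let $\varrho'$ be small in terms of $\varrho$ and $A^\circ$. Every earlier direction projects the ball of radius $\varrho'D$ about $ta_j$ into the region where (4.5) holds for that direction with radius $\varrho'$. This follows from $|a_i^\circ\cdot a_j^\circ|<1$ and the definition of $T_l$.

Thus $g^{(j-1)}\asymp\varphi$ on the ball, and (4.4) gives $g^{(j-1)}_{a_j}(t)\asymp\varphi(t)$. Now (4.2) proves (4.5), because $\beta_i(t)\le1$ unless $t/D=\tau_i+O(\sqrt\varepsilon)$. The same argument shows that the multiplier of step $b_0$ is $\asymp1+\sum_i\beta_i$ throughout $|t|\le2D$.

*The last step.* Let $|t-Da_k\cdot v|\le1$. Then $t/D=1+O(\varepsilon^2)$ and $f_{a_k}(t)\gtrsim m$. In the hyperplane $a_k\cdot x=t$ we shall find a set of $(p-1)$-dimensional volume $\lesssim V$ whose conditional probability under $g^{(k-1)}$ is $\gtrsim1$. The last step preserves these conditional laws. So $g^{(k)}$ gives mass $\gtrsim m$ to a set of volume $\lesssim V$, and by Hölder's inequality

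$$\|g^{(k)}\|_q\gtrsim mV^{1/q-1}.\tag{4.6}$$

*Case (a).* On a ball of radius $\varrho D$ about $ta_k$, with $\varrho$ small and fixed,

$$g^{(k-1)}(x)\asymp\varphi(x)(1+\beta_1(b_0\cdot x)).$$

Under $\varphi$ conditioned on the hyperplane, $b_0\cdot x$ is normal with mean $D\mu_1+O(\varepsilon^2D)$ and variance at least $c$. Hence the integral of $\varphi\beta_1$ over the hyperplane is at least $\varphi(t)e^{\varepsilon D^2/2}$.

After weighting by $\beta_1$, the variable $b_0\cdot x$ is normal with variance at most $e^{-2D}$ and mean $D\mu_1+O(De^{-2D})$. At least half of the integral therefore comes from the slab $|b_0\cdot x-D\mu_1|\le2e^{-D}$. By (4.4), we may intersect this slab with the ball and take $V=e^{-D}D^{p-2}$. Then (4.6) tends to infinity for every $q>1$.

*Case (b).* We first compute the multiplier $H_l$ of step $b_l$, $0<l<p$, near $D\gamma_{lp}$. The point $\gamma_{lp}b_l^\circ$ projects to $\tau_l$ in direction $b_0^\circ$, and the $\tau_i$ are distinct by (ii). In direction $b_i^\circ$, $0<i<l$, it projects to $\gamma_{il}\gamma_{lp}$. This number is not in $T_i$: otherwise some $\tau_{i'}$ would equal the product along a path from $0$ to $p$ through both $i$ and $l$, contrary to (ii).

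Fix a small $\varrho$ and let $|s-\gamma_{lp}|\le\varrho$. By (4.5), the iterate preceding step $b_l$ is $\asymp\varphi(x)(1+\beta_l(b_0\cdot x))$ on the ball of radius $\varrho D$ about $Dsb_l$. Integrate this normal expression over the hyperplane $b_l\cdot x=Ds$, and use (4.4) and (4.2). We obtain

$$H_l(Ds)\asymp e^{-D^2\psi_l(s)},\qquad\psi_l(s)=\Big(\varepsilon_l-\tfrac12\Lambda(b_0\cdot b_l)\Big(s-\frac{\mu_l}{b_0\cdot b_l}\Big)^2\Big)_+.\tag{4.7}$$

The support of $\psi_l$ is an interval whose half-width $\omega_l$ lies between $c\sqrt\varepsilon$ and $C\sqrt\varepsilon$. By the choice of $\tau_l'$, its right endpoint is $y_l=y_l^\circ+O(\varepsilon^2)$.

On the last hyperplane use the coordinates $s_l=b_l\cdot x/D$, $0<l<p$. There $\varphi(x)\asymp\varphi(t)e^{-D^2Q(s)}$, where

$$Q(s)=\tfrac12(s-s^0)\cdot G_A^{-1}(s-s^0),\qquad G_A=G+O(\varepsilon^2),\quad s^0_l=\gamma_{lp}+O(\varepsilon^2).$$

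In particular, $Q(y)=O(\varepsilon^2)$ and $\nabla Q(y)=\varepsilon\mathbf 1+O(\varepsilon^2)$. Also $\gamma_{0p}\notin T_0$ by (ii). So on a ball of radius $\varrho'D$ about $ta_k$, with $\varrho'$ small and fixed, (4.5) and (4.7) give

$$g^{(k-1)}(x)\asymp\varphi(t)e^{-D^2F(s)},\qquad F(s)=Q(s)+\sum_l\psi_l(s_l).$$

With $\Delta=s-y$, we have

$$F(s)-F(y)\ge\sum_l\big[\partial_lQ(y)\Delta_l+c\Delta_l^2+\psi_l(s_l)\big]\ge\frac\varepsilon2\sum_l|\Delta_l|.\tag{4.8}$$

To check the second inequality, note that the linear term suffices when $\Delta_l\ge0$. When $-\omega_l\le\Delta_l<0$, concavity gives $\psi_l(s_l)\ge c\sqrt\varepsilon|\Delta_l|$. When $\Delta_l<-\omega_l$, the quadratic term has a lower bound of the same form. In these two cases the linear term is at least $-2\varepsilon|\Delta_l|$, which is absorbed for small $\varepsilon$.

On the cube $\max_l|\Delta_l|\le D^{-2}$ we have $F(s)-F(y)=O(D^{-2})$. This cube has volume $\asymp D^{-(p-1)}$ in the variable $x$. By (4.8) it carries a fixed fraction of the integral over the ball, which is $\asymp\varphi(t)D^{-(p-1)}e^{-D^2Q(y)}$. Since $Q(y)=O(\varepsilon^2)$, the rest of the hyperplane is negligible by (4.4).

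Thus $V=D^{-(p-1)}$, and (4.6) becomes

$$\|g^{(k)}\|_q\gtrsim D^{(p-1)(1-1/q)-r}/\log D.$$

This tends to infinity in the stated range of $q$. ∎

## 5. The position of greedy directions

Greedy directions depend on $f$. A priori they might repeat, or satisfy one of the relations excluded in Section 4.

**Lemma 5.1.** *Let $P$ be a polynomial that does not vanish identically on $S^n$. The set $\mathcal O(P)$ of $f\in\mathcal X$ for which $P$ has no zero in $R_n(f)$ is open and dense.*

*Proof.* Openness follows from Lemma 3.1. For density, we perturb a regular $f$ within families

$$f_\theta=f+\sum_{i=1}^J\theta_i\,\chi_i*N_\sigma,$$

where the $\chi_i\in C_c^\infty$ have vanishing moments of order at most two. For small $\theta$ these densities are regular.

*Smoothness.* For any density $g$,

$$g_a(t)/\varphi(t)=\int(g/\varphi)\big(ta+z-(a\cdot z)a\big)\,\varphi(z)\,dz.$$

By induction, the multipliers are therefore bounded away from $0$ and $\infty$ and are smooth in $(\theta,A,t)$, with derivatives of polynomial growth in $t$. So the gains are smooth, and greedy tuples satisfy

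$$\Phi_j:=\nabla_{a_j}e_j=0,\qquad j=1,\dots,n.$$

No multiplier of a greedy tuple is constant. Otherwise the maximal gain at that step is zero, so $f=g^{(j-1)}$. The Schwartz function $\log(f/(w\varphi))$ is then a finite sum of ridge functions, and a product of directional derivatives annihilates it. Its Fourier transform must vanish, so $f=w\varphi$, which contradicts $w<1$.

*An avoidance principle.* Let $Z\subset S^n$ be a finite union of manifolds of dimension at most $d$. Suppose that certain pairs $(f,A)$ with $A\in Z$ are declared bad, and that they form a closed set in each family. Suppose also that near each bad pair with the given $f$ there is a smooth map $\Psi$ into $\mathbb R^{d+1}$ that vanishes at bad pairs and whose derivative with respect to the perturbations of $f$ is onto. Then some arbitrarily small perturbation of $f$ has no bad tuple.

Indeed, by compactness, finitely many maps $\Psi$ and finitely many $\chi_i$ serve for all tuples that are bad for some small $\theta$. Over each manifold in $Z$, the zeros of $\Psi$ in $(\theta,A)$ form a manifold of dimension at most $J-1$. Its projection to the $\theta$-space is null.

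*Derivatives.* Take $\chi=\Pi(\partial)\chi_0$, where $\chi_0\in C_c^\infty$ and $\Pi$ is a homogeneous polynomial of degree $L\ge3$. With $\eta=\chi_0*N_\sigma$, the variation of the marginals is

$$\delta f_a=\Pi(a)\,\partial_t^L\eta_a.$$

If $\Pi$ vanishes at all the directions of $A$, the multipliers do not change, and

$$\delta\Phi_j=\nabla\Pi(a_j)\int(\partial_t^L\eta_{a_j})\log h_j\,dt.\tag{5.1}$$

A bounded continuous function orthogonal to all the functions $\partial_t^L\eta_{a_j}$ is constant, since its convolution with $N_\sigma$ is a bounded polynomial. Put

$$\Pi_j(\xi)=|\xi|^4\prod_{l:\ a_l\ne\pm a_j}\big(|\xi|^2-(a_l\cdot\xi)^2\big).$$

For $u\perp a_j$, the polynomial $\Pi=(u\cdot\xi)\Pi_j$ vanishes at all the directions of $A$. Its gradient at $a_j$ is a nonzero multiple of $u$, and its gradient at the directions not parallel to $a_j$ is zero. By (5.1), the derivative of $(\Phi_1,\dots,\Phi_n)$ is thus onto $\mathbb R^{n(p-1)}$ at a greedy tuple in either of two situations:

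(1) no two directions are parallel;

(2) the only parallel pair is $a_n=a_i$, and $1,\log h_i,\log h_n$ are linearly independent.

*Removing repeated directions.* Let $W_n=\prod_{i<j\le n}(1-(a_i\cdot a_j)^2)$. We prove by induction that $\mathcal O(W_n)$ is dense, the case $n=1$ being trivial. Start from a regular $f\in\mathcal O(W_{n-1})$. All perturbations will be small enough to stay in this open set. The sign of a direction is immaterial, so it suffices to avoid $Z=\bigcup_{i<n}\{a_n=a_i\}$, which has dimension $d=(n-1)(p-1)$.

First declare a greedy tuple with $a_n=a_i$ bad if

$$\log h_n=\alpha\log h_i+\alpha'$$

for some constants $\alpha,\alpha'$. Equivalently, the residual of $\log h_n$ after projection in $L_2(\varphi)$ onto the span of $1$ and $\log h_i$ is zero. This residual is smooth near greedy tuples, because $h_i$ is not constant. Since $h_n$ is not constant either, $\alpha\ne0$.

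Perturb with $\Pi=\Pi_i$. The steps before $i$ do not change, and $\omega=\delta\log h_i=\delta f_{a_i}/f_{a_i}$ ranges over an infinite-dimensional subspace of $L_2(\varphi)$. For $l>i$,

$$\delta\log h_l=\frac{\delta f_{a_l}}{f_{a_l}}-\sum_{j=i}^{l-1}\mathbb E\big[(\delta\log h_j)(a_j\cdot X)\,\big|\,a_l\cdot X\big],\qquad X\sim g^{(l-1)}.$$

The first term is zero for $l<n$. For $l=n$ it cancels the term $j=i$. All the remaining conditional expectations are between nonparallel directions, under densities comparable to $\varphi$. They are Hilbert–Schmidt operators on $L_2(\varphi)$, because their kernels are dominated by multiples of the corresponding normal kernels.

Hence $\delta\log h_n=\Gamma\omega$ for a compact operator $\Gamma$. Modulo the span of $1$ and $\log h_i$, the variation of the residual is $(\Gamma-\alpha)\omega$. It has infinite rank, since $\Gamma-\alpha$ has a finite-dimensional kernel. We may therefore take for $\Psi$ a suitable set of $d+1$ linear functionals of the residual. The avoidance principle removes these bad tuples.

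For the new $f$, every greedy tuple in $Z$ is in situation (2). Apply the principle again, with all greedy tuples in $Z$ declared bad and with $d+1$ components of $\Phi$ as $\Psi$. This produces a member of $\mathcal O(W_n)$.

*The general case.* Start from a regular $f\in\mathcal O(W_n)$. The zero set of $P$ in $S^n$ is a finite union of manifolds (Whitney 1957), of dimension at most $n(p-1)-1$. All greedy tuples are in situation (1), so the principle applies with $\Psi=\Phi$. ∎

*Proof of Theorem 2.1.* For each admissible $k$, cover $\{P_k\ne0\}$ by countably many of the neighborhoods $U$ of Lemma 4.1. For each such $U$, each rational $q$ in the stated range and each integer $M$, consider

$$\{f\in\mathcal X:\ \|g^{(k)}\|_q>M\text{ for all }A\in U\}.$$

This set is open by Lemma 3.1, the compactness of $U$, and the lower semicontinuity of $\|\cdot\|_q$ under $L_1$ convergence. It is dense by Lemma 4.1. By Baire's theorem, the intersection of all these sets and all the sets $\mathcal O(P_k)$ is a dense $G_\delta$.

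For $f$ in this intersection, $\|g^{(k)}\|_q=\infty$ at every tuple in general position, and every greedy tuple is in general position. Finally, a probability density that is outside $L_q$ is outside $L_{q'}$ for all $q'>q$. This covers the remaining exponents. ∎

## 6. Uniform convergence after smoothing

The iteration need not be changed in order to obtain uniform convergence. It is enough to smooth its output, and then neither of Huber's smoothness hypotheses is needed.

In this section $g^{(0)}$ may be any density with $E(f,g^{(0)})<\infty$. Each direction need only achieve a fixed positive fraction of the maximal gain. Put $\delta_k=E^*(f,g^{(k)})$. By (1.2), $\sum\delta_k<\infty$. For a kernel $K$, write $K_s(x)=s^{-p}K(x/s)$.

**Theorem 6.1.** *Under these assumptions, let $f$ be uniformly continuous. If $s_k\to0$ and $\delta_k=o(s_k^{2p-1})$, then*

$$g^{(k)}*N_{s_k}\to f\quad\text{uniformly and in }L_1.$$

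*Suppose in addition that $f=\nu*N_\sigma$ with $\sigma>0$. Let $K$ be a radial Schwartz function whose Fourier transform equals $1$ on the unit ball. If $j\le k$ minimizes $\delta_j$ and $s=\sigma(4\log k)^{-1/2}$, then*

$$\|g^{(j)}*K_s-f\|_\infty=O\big(k^{-1/2}(\log k)^{(2p-1)/4}\big).$$

One admissible choice in the first statement is $s_k=(\delta_k+1/k)^{1/(2p)}$. Uniform continuity is necessary there, because the smoothed iterates have that property. It holds whenever the characteristic function is integrable.

The proof uses the filtered back-projection formula and the variance calculation familiar from statistical tomography (Korostelev and Tsybakov 1991; Cavalier 2000), with relative entropy in the place of sampling noise. Related quantitative Cramér–Wold bounds, for transport distances, are due to Bobkov and Götze (2024).

**Lemma 6.2.** *Let $f$ and $g$ be densities with $f$ bounded, let $\delta=E^*(f,g)$, and let $K$ be a radial Schwartz function. Then*

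$$\|(g-f)*K_s\|_\infty\le C\big(\delta^{1/2}s^{1/2-p}+\delta s^{-p}\big),$$

*where $C$ depends only on $p$, $K$ and $\|f\|_\infty$.*

*Proof.* Fourier inversion in polar coordinates gives $K(x)=\int_S\kappa(a\cdot x)\,da$. Here $da$ is the uniform probability measure, and $\kappa$ is a constant multiple of the one-dimensional Fourier transform of $|u|^{p-1}\hat K(u)$. That function and its derivative are integrable, so $|\kappa(t)|\le C/(1+|t|)$. Consequently $\int_S\kappa(a\cdot z)^2da\le C/|z|$. Now

$$(g-f)*K_s(x)=s^{-p}\int_S\int\kappa\Big(\frac{a\cdot x-t}{s}\Big)(g_a-f_a)(t)\,dt\,da.$$

Write

$$g_a-f_a=2\sqrt{f_a}\,(\sqrt{g_a}-\sqrt{f_a})+(\sqrt{g_a}-\sqrt{f_a})^2,$$

and recall that $\int(\sqrt{g_a}-\sqrt{f_a})^2\le E(f_a,g_a)\le\delta$. By the Schwarz inequality,

$$|(g-f)*K_s(x)|\le Cs^{-p}\Big[\Big(\delta s\int\frac{f(y)}{|x-y|}\,dy\Big)^{1/2}+\delta\Big].$$

The last integral is at most $1+C\|f\|_\infty$, since $p\ge2$. ∎

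*Proof of Theorem 6.1.* A uniformly continuous density is bounded, and $f*N_s\to f$ uniformly as $s\to0$. Lemma 6.2 then gives uniform convergence, and Scheffé's lemma gives convergence in $L_1$.

In the second statement, $\delta_j=O(1/k)$, and

$$\|f*K_s-f\|_\infty\le C\int_{|\xi|>1/s}e^{-\sigma^2|\xi|^2/2}\,d\xi=O(1/k).$$

Lemma 6.2 bounds the remaining error. ∎

The bandwidth condition is the best that can be derived from $E^*$ alone. Let $f$ be positive and continuous, and put $g=f+\chi(x/s)$. Here $\chi\in C_c^\infty$ is small, with $\int\chi=0$ and $\int\chi\varphi\ne0$. Then

$$E^*(f,g)\le\sup_a\int(f_a-g_a)^2/g_a=O(s^{2p-1}),$$

while $(g-f)*N_s(0)=\int\chi\varphi$ does not tend to zero with $s$.

## 7. Remaining questions

The peaks of Section 4 lie far out in the tails and carry little mass. Theorem 2.1 therefore does not decide whether the unsmoothed iterates converge in $L_1$, or uniformly on compact sets.

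With a Gaussian component, the construction needs $p\ge4$ and slowly decaying tails. It does not cover $p=2,3$, or compactly supported mixing laws such as those of kernel estimates. Theorem 6.1 does apply in these cases when the relative entropy is finite, but its smoothed approximations are in general no longer products of ridge functions.
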